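# Tight Rates for Maximizing Margins with the Complete Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the complete hinge loss was shown by Lizama (2020) to approach the $\ell_2$ max-margin at the rate $\mathcal O(n/t)$, with a hidden constant that depends on the data. We determine the worst case. For $n$ points in the unit ball of $\mathbb R^d$, with constant margin and fixed hyperparameters, the rate is $\Theta\big(\frac nt\min\{n,d,\log(t/n)\}\big)$. The extra factor does not fade with training: on a single data set whose support vectors span the space, the margin gap is of order $n^2/t$ infinitely often. No tuning of the hyperparameters gives a guarantee better than $n^{3/2}/t$ over all data sets and initializations. The rate $\mathcal O(\sqrt{n/t})$ for the direction is also shown to be tight.

## 1 Introduction

The hinge risk of a linear classifier $u$ at threshold $\beta$ is
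$$\sum_{i=1}^n\max\{\beta-\langle u,y_ix_i\rangle,0\}.$$
Lizama (2020) introduced the *complete hinge loss*, under which gradient descent minimizes this risk and raises $\beta$ by $\alpha$ whenever the risk vanishes. The main theorem there bounds the margin gap by $\mathcal O(n/t)$, provided that the support vectors span the space. Its constant involves the diameter of a polytope built from the data, and is not estimated. We ask whether this constant can be controlled by the margin and the hyperparameters. It cannot. Its worst-case order is $\min\{n,d\}$, so the true dependence on the sample size is quadratic.

Much is known about other losses. The logistic loss gives the rate $1/\log t$ (Soudry et al., 2018). Normalized gradients give $\mathcal O(\log n/t)$ at constant margin (Ji and Telgarsky, 2021), and momentum and norm rescaling are faster still (Ji et al., 2021; Wang et al., 2024). Molitor et al. (2019) and Apidopoulos et al. (2022) study the hinge loss with vanishing explicit regularization. For the batch perceptron, whose threshold stays at zero, Tyurin (2024) repeats one example to force $\Omega(n)$ iterations before the data are separated. We use clusters of examples in the same way.

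The closest work concerns the last iterate of the subgradient method. It loses a logarithm in high dimension (Shamir and Zhang, 2013; Harvey et al., 2019), and Beretta et al. (2026) proved that the loss at the standard constant step size is $\min\{d,\log t\}$. Our upper bound adapts their argument with obtuse vectors. Our lower bound borrows their idea of stages with geometrically decreasing lengths, specified by a Gram matrix.

Their example does not yield our result. It spends a new pair of vectors on each of $\Theta(d)$ stages. With $n$ examples, each vector can be repeated about $n/d$ times, and the total is only $d\cdot n/d=n$. We build an example in which *the same two clusters drive every stage*, so that the two factors multiply. It also resets itself and repeats forever, whereas theirs is built for one prescribed horizon.

In **section 2** we prove an upper bound with explicit constants and no spanning assumption.

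In **section 3** we construct the matching example and extend it to all hyperparameters.

In **section 4** we discuss what remains open.

### 1.1 Notation and Definitions

Let $Z\subset\mathbb R^d$ consist of at most $n$ points $z_i=y_ix_i$. Write $m(u)=\min_{z\in Z}\langle u,z\rangle$ and $\hat u=u/\|u\|$. The max-margin is $\gamma=\max_{\|u\|=1}m(u)$, attained at $\bar u$. The *support vectors* are the points with $\langle\bar u,z\rangle=\gamma$.

**Definition 1.1.** Let $S_t=\{z\in Z:\langle u_t,z\rangle\le\beta_t\}$. Gradient descent on the complete hinge loss, with step size $\eta$ and increment $\alpha$, is the iteration
$$u_{t+1}=u_t+\eta\sum_{z\in S_t}z,\qquad \beta_{t+1}=\beta_t+\alpha\,\mathbb 1[m(u_t)\ge\beta_t].$$
We start from $\beta_0=0$ and, unless stated otherwise, $u_0=0$. The *margin gap* is $\mathrm{gap}_t=\gamma-m(\hat u_t)$.

The directions $\hat u_t$ depend on the hyperparameters only through $a=\alpha/\eta$. We therefore take $\eta=1$ and $\alpha=a$. Put
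$$U_t=\sum_{s<t}|S_s|,\qquad \bar w=\bar u/\gamma,\qquad \kappa(t)=\min\{n,\ d,\ \log_2(1+t/n)\}.$$
Recall that $\gamma\bar u$ is the point of least norm in the convex hull of $Z$. Hence $G(u)=\gamma\langle u,\bar u\rangle-m(u)$ is nonnegative, and
$$\mathrm{gap}_t=\gamma\big(1-\langle\hat u_t,\bar u\rangle\big)+G(u_t)/\|u_t\|.\tag{1}$$

## 2 Parameter Convergence Rate (Upper Bound)

This section gives the statements and the ideas behind them. The proofs are in Appendix A. Two assumptions are in force throughout the paper.

**Assumption 2.1.** The set $Z$ lies in the unit ball, and $\gamma>0$.

**Assumption 2.2.** The hyperparameters satisfy $a>\gamma$.

The second is the condition $\alpha>\gamma\eta$ of Lizama (2020). It prevents most iterations from being spent on the threshold alone.

### 2.1 The Threshold Updates

**Lemma 2.1.** For $t\ge1$ we have $\gamma U_t\le\|u_t\|\le U_t$, $\ t\le2U_t$, and
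$$1-\langle\hat u_t,\bar u\rangle\le\frac{n+2a}{\gamma^2U_t}.$$

This controls the first term of (1). For the second, let $t_k$ be the iteration that raises the threshold from $ka$ to $(k+1)a$, so that $t_0=0$. Define
$$v_k=u_{t_k}-ka\bar w,\qquad h_k=\langle v_k,\bar w\rangle,\qquad H=\frac{n+a}{2\gamma^2}.$$
Since $m(u_{t_k})\ge ka$, we have $G(u_{t_k})\le\gamma^2h_k$.

**Lemma 2.2 (Bounded Overshoot).** For every $k$ we have $h_k\le(6\kappa(U_{t_k})+10)H$.

The reason is that each further rise of $6H$ requires a new dimension and twice as many threshold updates.

### 2.2 Main Result

**Theorem 2.1 (Upper Bound).** Under Assumptions 2.1 and 2.2, for every $t\ge1$,
$$\mathrm{gap}_t\le\frac{n+2a}{\gamma t}\Big(6\kappa(t)+12+\frac1\gamma\Big),\qquad \|\hat u_t-\bar u\|\le\frac2\gamma\sqrt{\frac{n+2a}{t}}.$$

## 3 Parameter Convergence Rate (Lower Bound)

We now show that the product $n\kappa(t)$ is necessary. The proofs are in Appendix B.

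Throughout, $\tau$ is a small absolute constant and $K$ is an even integer that is large in terms of $\tau$. The other parameters are an integer $M\ge K/\tau$ and
$$Q=\tau^{-4},\qquad B=Q^{3K},\qquad L=B^2,\qquad N\ge B^6.$$

### 3.1 Passing to a Greedy System

**Definition 3.1.** A *piece* is a linear form $\langle g_i,\cdot\rangle$, called its *score*, together with a weight $\omega_i$. It is *heavy* if $\omega_i=1$ and *light* if $\omega_i=1/M$. For a finite system of pieces let $F(X)=\max_i\langle g_i,X\rangle$. A *run with tolerance $\tau$* is an infinite sequence of steps
$$X\mapsto X-\sum_{i\in S}\omega_ig_i,$$
where each $S$ is an arbitrary nonempty set of pieces with scores at least $F(X)-\tau$. The pieces in $S$ *fire*. The *load* is the total weight fired so far.

A system defines a data set. A light piece gives the point $(\frac12,-g_i/8,0)$. A heavy piece gives $M$ points $(\frac12,-g_i/8,\epsilon)$, with distinct values $\epsilon\in[-\frac12,\frac12]$ that sum to zero.

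**Lemma 3.1 (Embedding).** Suppose that all $\|g_i\|\le2$ and $\frac12<a\le\tau M/64$. Then $u_t=(U_t/2,\ MX_t/8,\ 0)$, where the iterations with $S_t\ne\emptyset$ move $X_t$ along a run from $0$ with tolerance $\tau$ and load $U_t/M$. If this run is bounded, then $\gamma=\frac12$, $\bar u=e_1$, every point is a support vector, and
$$\mathrm{gap}_t\ge\frac{M\,F(X_t)}{64\,U_t}.$$

It therefore suffices to push $F$ to order $K$ with only a constant number of heavy pieces.

### 3.2 Climbing with Two Heavy Pieces

**Definition 3.2 (Ladder).** For $1\le k\le K$ let $N_k=Q^{2K-k}$. Let $c_k=2$ for odd $k$ and $c_k=1$ for even $k$. Choose a basis $p_1,\dots,p_K$ of $\mathbb R^K$ with
$$\|p_k\|^2=\frac\tau{N_k},\qquad \langle p_j,p_k\rangle=-\frac{c_k}{2N_j}\,\mathbb 1[k-j\text{ odd}]\quad(j<k).$$
The *ladder* acts on $x=(b,y,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^K$. It consists of

- two heavy pieces, with scores $b\pm y$;
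- $K$ light *rungs*, with scores $\langle p_k,\xi\rangle-y/N_k-b\,\mathbb 1[k\text{ odd}]$;
- one light *null piece*, with score $0$.

Let $F_{\rm lad}$ be its maximum score. Let $x^*=(0,1,\xi^*)$, where $\langle p_k,\xi^*\rangle=c_k(1-k/2)$ for all $k$.

**Lemma 3.2 (The Climb).** The basis exists, and $1\le\|x^*\|^2\le B$. For $\rho\in[0.05,0.1]$, every run of the ladder from $\rho x^*$ with tolerance $20\tau$ reaches $F_{\rm lad}\ge K/40-1$ before its load reaches $B$.

The heavy pieces change $y$ by integers, so they cannot reduce its distance to $\mathbb Z$. While an odd rung competes with them, $y$ drifts toward a half-integer, which forces the maximum score up. The next even rung then holds this height alone while $y$ drifts on to an integer. At that point the heavy pieces can be used again.

### 3.3 Repeating the Climb

We add *walls*, which pull $x$ back to $0$, and a slow *clock*, which activates the walls and the ladder in turn.

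**Definition 3.3 (Full System).** Choose an orthonormal basis $f_1,\dots,f_{K+2}$ with $f_1=x^*/\|x^*\|$, such that the $b$ and $y$ axes lie in the span of $f_1,f_2,f_3$. Add coordinates $y_0,\zeta_0,\zeta_1,\zeta_2$, and write
$$w_0=\frac{\zeta_0}{2\sqrt N},\qquad w_1=\frac{\zeta_1}{\sqrt B},\qquad w_2=\frac{\zeta_2}{\sqrt B}.$$
The *full system* on $\mathbb R^{K+6}$ consists of

- the ladder pieces, each with $w_1$ added to its score;
- light *walls*, with scores $\pm\langle f_r,x\rangle+w_2$ for $1\le r\le K+2$;
- two heavy clock pieces $R^\pm$, with scores $\pm y_0-w_0-\frac1N\big(y_0+LB(w_2-\frac14w_1)\big)$;
- one light clock piece $P$, with score $w_0-\frac1N\big(y_0+LB(w_1-\frac14w_2)+\frac12\langle x^*,x\rangle\big)$.

There are $4$ heavy and $3K+6$ light pieces. Their vectors are distinct and have norm at most $2$.

**Lemma 3.3 (Recurrence).** Every run of the full system from $0$ with tolerance $\tau$ is bounded. It visits states $X^{(1)},X^{(2)},\dots$, in this order, with the following properties.

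1. $F(X^{(j)})\ge K/50$.
2. The state $X^{(j)}$ is reached after at least $jNM/10$ steps, with load at most $2jN$.
3. $\|X^{(1)}\|\ge\sqrt N/5$.

### 3.4 Main Result

Call a data set *$(n,d)$-admissible* if it has at most $n$ distinct points, lies in the unit ball of a space of dimension at most $d$, has margin $\frac12$, and its support vectors span that space.

**Theorem 3.1 (Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $n,d\ge C$, $\ T\ge Cn$ and $\frac12<a\le cn$. Then there are an $(n,d)$-admissible data set and times $T_j\in[cjT,\,jT]$ such that, starting from $u_0=0$,
$$\mathrm{gap}_{T_j}\ge c\,\frac{n\,\kappa(T)}{T_j}\quad\text{for every }j\ge1,\qquad\qquad \|\hat u_{T_1}-\bar u\|\ge c\sqrt{\frac n{T_1}}.$$

The case $j=1$ matches both bounds of Theorem 2.1 at every time scale $T\ge Cn$. Taking $T$ large gives, for the same range of $a$,
$$\sup_{Z\text{ admissible}}\ \limsup_{t\to\infty}\ t\cdot\mathrm{gap}_t=\Theta\big(n\min\{n,d\}\big).$$

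One might hope to recover the rate $n/t$ by letting $\alpha/\eta$ grow with $n$, as happens when the risk is averaged over the sample. This also fails.

**Theorem 3.2 (All Hyperparameters).** There are absolute constants $c,C>0$ such that for $n,d\ge C$ and every $a>\frac12$, some $(n,d)$-admissible data set and some initialization $u_0$ satisfy
$$\limsup_{t\to\infty}\ t\cdot\mathrm{gap}_t\ \ge\ c\Big(a+\frac{n^2\min\{n,d\}}{n+a}\Big)\ \ge\ \frac c2\,n\sqrt{\min\{n,d\}}.$$

## 4 Discussion

We have determined the worst-case rate of the complete hinge loss at constant margin, for $\alpha/\eta\le cn$. In high dimension its leading constant is of order $n^2$, against at most $\log n$ for normalized gradient descent on the exponential loss. Three questions remain.

**Large Increments.** For $d\ge n$, the best choice of $\alpha/\eta$ gives a constant between $n^{3/2}$ and $n^2$, where the lower bound allows a nonzero initialization. We do not know the exact order.

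**Small Margins.** Theorem 2.1 is explicit in $\gamma$, but our examples have $\gamma=\frac12$. The sharp joint dependence on $n$, $d$ and $\gamma$ is open.

**Typical Data.** Our data sets are highly structured, and by Theorem 2.1 the full factor $\min\{n,d\}$ needs exponentially many iterations to appear. The results are thus consistent with the experiments of Lizama (2020). It would be useful to know the constant for random data.

## A Omitted proofs from Section 2

**Proof of Lemma 2.1.** The vector $u_t$ is a sum of $U_t$ points, so $\gamma U_t\le\langle u_t,\bar u\rangle\le\|u_t\|\le U_t$. If the last raise before time $t$ was at time $s$, then
$$\beta_t\le m(u_s)+a\le\gamma\langle u_s,\bar u\rangle+a\le\gamma\langle u_t,\bar u\rangle+a.$$
Since $a>\gamma$, there have been at most $1+U_t$ raises. Every iteration updates $u$ or raises $\beta$, and iteration $0$ does both. Thus $t\le2U_t$.

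Let $\pi$ be the projection onto $\bar u^\perp$. For $z\in S_t$ we have $\langle\pi u_t,z\rangle\le\beta_t-\gamma\langle u_t,\bar u\rangle\le a$. Hence
$$\|\pi u_{t+1}\|^2\le\|\pi u_t\|^2+(2a+n)|S_t|.$$
Summing gives $1-\langle\hat u_t,\bar u\rangle\le\|\pi u_t\|^2/\|u_t\|^2\le(n+2a)/(\gamma^2U_t)$. ∎

**Proof of Lemma 2.2.** If $m(q)\ge\beta_t+n/2$, then
$$\|u_{t+1}-q\|^2-\|u_t-q\|^2\le2|S_t|(\beta_t-m(q))+|S_t|^2\le0.\tag{2}$$
For $j\le k$, the point $q=u_{t_j}+\big((k+1-j)a+\frac n2\big)\bar w$ has $m(q)\ge(k+1)a+\frac n2$. Applying (2) from time $t_k$ to time $t_{k+1}$ gives
$$\|v_{k+1}-v_j-\tfrac n2\bar w\|\le\|v_k-v_j-(a+\tfrac n2)\bar w\|.$$
With $j=k$ this implies $h_{k+1}\le h_k+2H$. In general, writing $\Phi_k=\|v_k-v_j-\frac n2\bar w\|^2$ and squaring gives
$$\Phi_{k+1}\le\Phi_k-2a(h_k-h_j-H).$$
Fix $J$ and put $D_k=v_J-v_k$. Summing from $k$ to $J-1$ yields, for $j\le k\le J$,
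$$2\langle D_j,D_k\rangle-\|D_k\|^2-n(h_J-h_k)\le-2a\sum_{l=k}^{J-1}(h_l-h_j-H).\tag{3}$$

We bound $h_J$, and may assume $h_J\ge4H$. Let $\bar r$ be the largest integer with $(6\bar r+4)H\le h_J$. For $0\le r\le\bar r$, *mark* the last index $k\le J$ with $h_k\le6rH$. It exists because $h_0=0$, and it has $h_k>(6r-2)H$. Thus there are $\bar r+1$ marks, and their heights differ by more than $4H$. Each mark $k$ satisfies $h_J-h_k\ge4H$, and $h_l\ge h_k$ for $k\le l\le J$.

Let $k$ be marked. Inequality (3) with $j=k$ gives $\|D_k\|^2\le n(h_J-h_k)+2a(J-k)H$. On the other hand, $\|D_k\|^2\ge\gamma^2(h_J-h_k)^2\ge2n(h_J-h_k)$. Therefore
$$n(h_J-h_k)\le2a(J-k)H,\qquad\|D_k\|^2\le4a(J-k)H,\qquad a(J-k)\ge2n.\tag{4}$$

Now let $j<k$ be marked. By (3) and (4),
$$2\langle D_j,D_k\rangle\le2a(J-k)\big(4H-(h_k-h_j)\big)<0.$$
A space of dimension $e$ contains at most $e+1$ vectors with pairwise negative inner products. Our vectors lie in the span of $Z$, so $\bar r\le\min\{n,d\}$.

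Next apply (3) with both indices equal to $j$. By (4) its left side is at least $-2a(J-j)H$. Its right side is at most $2a(J-j)H-8a(J-k)H$. Hence $J-j\ge2(J-k)$. With the last part of (4), this gives
$$2^{\bar r+1}n\le aJ\le m(u_{t_J})\le U_{t_J}.$$
So $\bar r\le\kappa(U_{t_J})$, and $h_J<(6\bar r+10)H$ finishes the proof. ∎

**Proof of Theorem 2.1.** Let $t_J$ be the last raise with $t_J\le t$, and put $q=u_{t_J}+(a+\frac n2)\bar w$. By (2), $\|u_t-q\|\le(n+2a)/(2\gamma)$.

The function $G(u)=\max_z\langle u,\gamma\bar u-z\rangle$ is $1$-Lipschitz, because $\|z-\gamma\bar u\|^2\le1-\gamma^2$. It does not increase in the direction $\bar w$. So Lemma 2.2 gives
$$G(u_t)\le(3\kappa(U_t)+5)(n+a)+\frac{n+2a}{2\gamma}.$$
By (1) and Lemma 2.1,
$$\mathrm{gap}_t\le\frac{n+2a}{\gamma U_t}\Big(3\kappa(U_t)+6+\frac1{2\gamma}\Big).$$
Since $\kappa$ is concave and nonnegative, the right side decreases in $U_t$. Substituting $U_t\ge t/2$ proves the first bound. The second follows from Lemma 2.1 and $\|\hat u_t-\bar u\|^2=2(1-\langle\hat u_t,\bar u\rangle)$. ∎

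## B Omitted proofs from Section 3

In the proofs of Lemmas 3.2 and 3.3, the constants in $\mathcal O(\cdot)$ are absolute and do not depend on $\tau$. We first take $\tau$ small and then $K$ large.

**Proof of Lemma 3.1.** If the last coordinate of $u_t$ is zero, then all points of a heavy piece have the same margin. They enter $S_t$ together, so that coordinate stays zero. This gives the form of $u_t$ by induction. The points of piece $i$ then have margin
$$U_t/4-M\langle g_i,X_t\rangle/64.$$
An iteration raises each margin by at least $\frac3{16}|S_t|$. So $m(u_t)$ never decreases, and $\beta_t\le m(u_t)+a$. Every piece that fires therefore has score at least $F(X_t)-64a/M\ge F(X_t)-\tau$. The run is infinite, since the threshold rises whenever $S_t$ is empty.

If the run is bounded, dividing $X_t$ by the load shows that $0$ is in the convex hull of the $g_i$. Then $e_1/2$ is in the convex hull of $Z$. Every point has first coordinate $\frac12$, so $\gamma=\frac12$ and $\bar u=e_1$. Finally $G(u_t)=MF(X_t)/64$, and we apply (1). ∎

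**Proof of Lemma 3.2.** Let $\Gamma$ be the prescribed Gram matrix. The matrix with entries $\sqrt{N_jN_k}\,\Gamma_{jk}$ has diagonal $\tau$, and its other entries have size at most $\tau^{2|j-k|}$. By diagonal dominance, $\Gamma\succeq\frac{\tau}{2N_1}I$. So the basis exists, and $\|x^*\|^2\le1+2K^3N_1/\tau\le B$.

*Step 1: the scores.* Define the *progress* $s_k$ as the load fired by rung $k$, divided by $N_k$. Put
$$Y=\rho+\sum_ks_k,\qquad \ell_k=\rho\Big(1-\frac k2\Big)+\frac12\sum_{j<k,\ k-j\text{ odd}}s_j.$$
Then $y-Y\in\mathbb Z$, and a step changes $Y$ by less than $\tau$. We stop the run when $Y\ge K/2$ or some $s_k\ge1$.

The heavy piece $b\pm y$ fires only if $\pm y\ge-10\tau$. Thus $|y|\le K$, and $|y|/N_k\le\tau$. Rungs $j\ge k$ change $\langle p_k,\xi\rangle$ by $\mathcal O(\tau)$ in total. So the score of rung $k$ is
$$2\ell_k-b+\mathcal O(\tau)\quad(k\text{ odd}),\qquad\qquad \ell_k+\mathcal O(\tau)\quad(k\text{ even}).$$
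Let $\Lambda(Y)$ be the distance from $Y$ to $\mathbb Z$, and define
$$\phi_k=\ell_k+\tfrac12\Lambda(Y)\,\mathbb 1[k\text{ odd}].$$
Averaging the score of an odd rung with $b+|y|\ge b+\Lambda(Y)$ shows that
$$F_{\rm lad}\ge\max_k\phi_k-\mathcal O(\tau).\tag{5}$$

Since $\phi_1\ge\rho/2$, only pieces with positive score fire. In particular the null piece never does. A heavy firing lowers $b$ by $1$ and requires $b>-K$. An odd rung raises $b$ by its weight and requires $b\le2K+1$. Hence $|b|=\mathcal O(K)$, and the heavy load exceeds the load of the odd rungs by at most $\mathcal O(K)$. The run therefore stops, with load $\mathcal O(N_1)<B$.

*Step 2: only the highest rungs make progress.* Call a firing of rung $k$ *idle* if $\phi_k<\max_j\phi_j-C_0\tau$, where $C_0$ is a large absolute constant. We claim that idle firings contribute total progress at most $\tau$.

By (5), even rungs never fire idly. Let $\ell^o$ and $\ell^e$ be the largest $\ell_k$ over odd and even $k$. An odd rung fires only if $\ell_k\ge\ell^o-\mathcal O(\tau)$. So an idle firing implies
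$$\ell^e-\ell^o\ge\tfrac12\Lambda(Y)+(C_0-\mathcal O(1))\tau.\tag{6}$$

Cut the run into $\mathcal O(K/\tau)$ epochs, in each of which $Y$ advances by at most $2\tau$. Within an epoch, $\ell^o$, $\ell^e$ and $\Lambda(Y)$ vary by $\mathcal O(\tau)$. Consider the part of an epoch that begins with its first idle firing. Inequality (6) holds throughout this part. So does
$$b\le2\ell^o-\ell^e+\mathcal O(\tau),$$
because this bound holds whenever an odd rung fires, and only such steps raise $b$, each by at most $K/M\le\tau$.

In this part, the heavy piece $b\pm y$ can therefore fire only if
$$\pm y\ge\ell^e-b-\mathcal O(\tau)\ge2(\ell^e-\ell^o)-\mathcal O(\tau)\ge\Lambda(y)+10\tau.$$
That forces $\pm y\ge\frac12+5\tau$. Such a firing either lowers $|y|$ by $1$, or brings it to at most $\frac12-5\tau$, after which no heavy piece fires in the epoch. So there are $\mathcal O(K)$ heavy firings. Since $|b|=\mathcal O(K)$, the odd rungs fire load $\mathcal O(K)$. Summing over epochs bounds the idle progress by $\mathcal O(K^2/(\tau N_K))\le\tau$.

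*Step 3: the rungs act in order.* Put $E_k=\phi_{k+1}-\phi_k$. The definitions give
$$\phi_{k+2}-\phi_k=\frac{s_{k+1}}2-\rho,\qquad E_k=\frac{-\rho+(s_k-s_{k-1}+s_{k-2}-\cdots)+(-1)^k\Lambda(Y)}2.\tag{7}$$
We show by induction that $Y$ reaches $k/2$ for each $k\le K$, and that at the first such moment:

- (i) $s_j\ge0.3$ for $j\le k$;
- (ii) the rungs $j>k$ have fired only idly;
- (iii) $|E_k+\rho|\le0.01$, if $k<K$.

Suppose first that $Y\le\frac12$. As long as the rungs $j\ge2$ have fired only idly, (7) gives $E_1=-\rho+\mathcal O(\tau)$ and $\phi_j-\phi_{j-2}=-\rho+\mathcal O(\tau)$ for $j\ge3$. So their next firings are idle too. This proves the case $k=1$, with $s_1=\frac12-\rho+\mathcal O(\tau)$.

Now let $Y$ move from $k/2$ to $(k+1)/2$. Statements about rungs above $K$ are to be ignored. For $j<k$, (i) and (7) give $\phi_{j+2}-\phi_j\ge0.05$, so rung $j$ fires only idly. By (7), no rung above $k+2$ can fire non-idly before rung $k+2$ does. Until that happens, only rungs $k$ and $k+1$ fire non-idly. Since $(-1)^k\Lambda$ has slope $1$ here, increments over any such stretch satisfy
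$$\Delta E_k=\Delta s_k+\tfrac12\Delta s_{k+1}+\mathcal O(\tau),\qquad \Delta E_{k+1}=-\Delta s_k+\mathcal O(\tau).\tag{8}$$
The interval splits into three periods.

(a) Until $E_k$ first reaches $-C_0\tau$, rung $k+1$ fires only idly. By (iii) and (8), $Y$ advances by at most $0.11+\mathcal O(\tau)$.

(b) After a further advance of $\mathcal O(\tau)$, (8) gives $E_k>C_0\tau$ for the rest of the interval. During (a) and (b) we have $s_{k+1}=\mathcal O(\tau)$. Thus $\phi_{k+2}-\phi_k=-\rho+\mathcal O(\tau)$, and rung $k+2$ fires only idly. At the end of (b) we have $E_k=\mathcal O(\tau)$, and so $E_{k+1}=-\rho+\mathcal O(\tau)$.

(c) From then on rung $k$ fires only idly. By (8), $E_{k+1}$ stays at $-\rho+\mathcal O(\tau)$, so rung $k+2$ still fires only idly. Rung $k+1$ makes progress at least $0.37$.

This proves (i)–(iii) for $k+1$. The error in $E_{k+1}$ does not depend on the error in (iii), so errors do not accumulate. Rung $k$ fires non-idly only while $(k-1)/2\le Y\le k/2+0.12$, so no $s_k$ reaches $1$.

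When $Y$ reaches $K/2$, (i) gives $\phi_K\ge-0.05K+0.075K=K/40$. Now apply (5). ∎

**Proof of Lemma 3.3.** We argue up to the first exit from the region $|y_0|,\|x\|,|w_1|,|w_2|\le L$. In this region, the terms with the factor $1/N$ in the clock scores have size at most $\tau$. The estimates below give $|y_0|\le2$, $\|x\|\le2\tau L$ and $|w_1|,|w_2|\le L/4$. A step has length at most $10$, so no exit occurs.

*Step 1: the clock.* Let $s_R$ be the total load of $R^\pm$ and $s_P$ the load of $P$, both divided by $N$. Put $Y_0=s_R+s_P$. In this proof an *advance* means an increase of $Y_0$. We have $y_0-Y_0\in\mathbb Z$ and $w_0=(s_R-s_P)/4$. Comparing the clock scores gives
$$P\text{ fires}\ \Rightarrow\ 2w_0\ge|y_0|-3\tau,\qquad R^\pm\text{ fires}\ \Rightarrow\ \pm y_0\ge\max\{2w_0-3\tau,\ -\tau/2\}.$$
Let $\Psi=2w_0-\Lambda(Y_0)$. If $\Psi<-3\tau$, then $P$ cannot fire. If $\Psi>3\tau$, then $R^\pm$ can fire only when $\pm y_0>\frac12$. Moreover,
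$$\Delta\Psi=-\tfrac12\Delta s_R-\tfrac32\Delta s_P\ \text{ where }\Lambda\text{ rises},\qquad \Delta\Psi=\tfrac32\Delta s_R+\tfrac12\Delta s_P\ \text{ where }\Lambda\text{ falls}.$$

Suppose that $|\Psi|\le4\tau$ and $Y_0=i+\sigma$, with $i\in\mathbb Z$ and $\sigma\in[0,0.17]$. This holds at the start. After an advance of $\mathcal O(\tau)$ we have $\Psi<-3\tau$. Then $P$ is silent until $\Psi$ returns to $-3\tau$, which happens at
$$Y_0=i+\tfrac12+\sigma',\qquad\sigma'=\tfrac13(\tfrac12-\sigma)+\mathcal O(\tau)\in[0.1,0.17].$$
Call this stretch an *$R$-phase*.

After another advance of $\mathcal O(\tau)$ we have $\Psi>3\tau$. Now each firing of $R^\pm$ moves the integer nearest to $y_0$ one unit toward zero, so there are at most $L+1$ of them. Hence $P$ fires within a further advance of $\tau$. At that moment $|y_0|\le\Lambda(Y_0)+\mathcal O(\tau)<\frac12$. From then on $R^\pm$ are silent until $\Psi$ returns to $3\tau$, which happens at
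$$Y_0=i+1+\sigma'',\qquad\sigma''=\tfrac13(\tfrac12-\sigma')+\mathcal O(\tau)\in[0.1,0.17].$$
Call this stretch a *$P$-phase*. The argument now repeats.

Each phase thus has total advance in $[0.43,0.67]$. After its first $\mathcal O(\tau)$, the only clock pieces that fire are those that name it. Also $|\Psi|\le\frac14+\mathcal O(\tau)$, so $|w_0|\le0.4$, and $P$ fires only when $|y_0|\le1$. A step in which $R^+$ or $R^-$ fires leaves $|y_0|$ at most $\max\{|y_0|-1,1\}+\tau$. So $|y_0|\le2$, and the largest clock score always lies in $[-\tau,3]$.

*Step 2: bounds within a cycle.* A *cycle* is an $R$-phase followed by a $P$-phase. The effects of the pieces on $w_1$ and $w_2$ are as follows.

| Cause | Change in $w_1$ | Change in $w_2$ |
|---|---|---|
| one unit of $s_R$ | $-L/4$ | $+L$ |
| one unit of $s_P$ | $+L$ | $-L/4$ |
| one unit of ladder load | $-1/B$ | $0$ |
| one unit of wall load | $0$ | $-1/B$ |

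One unit of $s_P$ also adds $x^*/2$ to $x$.

Take $\|\cdot\|_1$ and $\|\cdot\|_\infty$ in the basis $(f_r)$. The largest ladder score is $F_{\rm lad}(x)+w_1\ge w_1$. The largest wall score is $\|x\|_\infty+w_2\ge w_2$. The clock fires only when both are at most $4$, and only the clock raises $w_1$ or $w_2$. Hence
$$w_1,w_2\le5\quad\text{at all times}.\tag{9}$$
By the table, the ladder and the walls each fire load at most $3LB$ in a cycle. In particular the clock keeps advancing.

A ladder piece or wall fires only if the part of its score that depends on $x$ is at least $-\tau$. So firing such pieces with total weight $\omega\le5$ raises $\|x\|^2$ by at most $2\tau\omega+4\omega^2\le21\omega$. The piece $P$ moves $x$ by at most $\sqrt B$ per cycle. Over any part of a cycle, therefore,
$$\|x\|\text{ grows by at most }\mathcal O(\sqrt{LB})\le\tau L/2.\tag{10}$$

We prove by induction that each cycle starts with
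$$\|x\|\le\tau L,\qquad w_1\ge-5\tau L,\qquad w_2\ge-L/5.\tag{11}$$
This is true at $0$. Assuming it, (10) gives $\|x\|\le2\tau L$ throughout the cycle. Since $F_{\rm lad}(x)\le2\|x\|$, we have $w_1\ge-5\tau L$ both before and after any step in which the ladder fires. The same holds for $w_2$ and the walls.

*Step 3: the $R$-phase resets $x$.* Let $\lambda$ be the advance of this phase. After an advance of $\mathcal O(\tau)$, the piece $P$ is silent and $w_1<-5\tau L$. The ladder is silent for the rest of the phase, which ends with
$$w_1=-\lambda L/4+\mathcal O(\tau L).$$
In this remaining part only the walls move $x$. It starts with $w_2\ge-0.21L$, and the clock adds at least $0.42L$ to $w_2$. By (9), the walls fire load at least $LB/5$. This exceeds $\|x\|_1\le2\tau L\sqrt{K+2}$.

While $\|x\|_\infty>2\tau$, each wall that fires lowers $\|x\|_1$ by its weight. A wall never raises the absolute value of a coordinate to more than $2\tau$. So the phase ends with $\|x\|_\infty\le2\tau$ and $w_2\ge-5\tau L$.

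*Step 4: the $P$-phase starts a climb.* After an advance of $\mathcal O(\tau)$, the pieces $R^\pm$ are silent and $w_2<-5\tau L$. The walls are silent for the rest of the phase. At this point
$$|\langle f_1,x\rangle|=\mathcal O(\tau)\|x^*\|,\qquad|\langle f_r,x\rangle|\le2\tau\quad(r\ge2).$$
The ladder cannot fire while $w_1<-5\tau L$, and by (9) it must fire before $w_1$ passes $5$. So it first fires after an advance of $\lambda/4+\mathcal O(\tau)$. At that moment
$$x=\rho x^*+e,\qquad\rho=\lambda/8+\mathcal O(\tau)\in[0.05,0.1],\qquad e\perp f_1,\qquad\|e\|_\infty\le2\tau.$$
Here $F_{\rm lad}(x)=\rho+\mathcal O(\tau)\le1$, so $w_1\ge-2$. In the rest of the phase $P$ adds at least $L/4$ to $w_1$. By (9), the ladder fires load more than $2B$.

Consider the steps until this load reaches $B$. They lower $w_1$ by at most $2$, so $w_1\ge-4$. By (9), $s_P$ grows by at most $10/L$. Thus $P$ moves $x$ along $f_1$ by at most $5\sqrt B/L\le\tau$, and we add this displacement to $e$.

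By the choice of $f_1,f_2,f_3$, the $b$ and $y$ coordinates of $e$ have size at most $3\tau$. Also $\|e\|\le K$ and $\|p_k\|\le Q^{-K/2}$. So $e$ changes every ladder score by at most $6\tau$. It follows that the ladder steps move $x-e$ along a run from $\rho x^*$ with tolerance $13\tau$. Lemma 3.2 now gives a state with
$$F\ge K/40-6\ge K/50.$$
In the $j$th cycle, call the state at the end of this climb $X^{(j)}$.

At the end of the phase we have $w_1\ge-5\tau L$ and $w_2\ge-0.67L/4-\mathcal O(\tau L)\ge-L/5$. By Step 3 and (10), $\|x\|\le\tau L$. This restores (11). All coordinates are bounded, including $\zeta_0=2\sqrt Nw_0$.

*Step 5: counting.* A cycle has load at most $1.34N+6LB\le2N$. At $X^{(j)}$ we have $s_P\ge0.42(j-1)+0.1\ge j/10$, so $P$ has fired at least $jNM/10$ times. At $X^{(1)}$ we have $s_R=\frac23+\mathcal O(\tau)$ and $s_P=\frac16+\mathcal O(\tau)$. Hence $\zeta_0=\sqrt N(s_R-s_P)/2\ge\sqrt N/5$. ∎

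From here on $\tau$ is fixed, and implied constants may depend on it.

**Proof of Theorem 3.1.** Take $M=\lfloor n/5\rfloor$ and $N=T/n$. Let $K$ be the largest even integer not exceeding
$$\min\{\tau M,\ d-9,\ \tfrac1{18}\log_QN\}.$$
For $C$ large these parameters are allowed, and $K=\Theta(\kappa(T))$. For $c$ small, $a\le\tau M/64$.

Embed the full system by Lemma 3.1, and restrict to the span of the data. This gives $4M+3K+6\le n$ distinct points in the unit ball, in dimension at most $K+8$. By Lemmas 3.1 and 3.3, the data set is admissible.

Let $T_j$ be the time at which $X^{(j)}$ is reached. Lemmas 2.1 and 3.3 give
$$jNM/10\le T_j\le2U_{T_j}\le4jNM.$$
So $T_j\in[cjT,jT]$ and $U_{T_j}\le20T_j$. By Lemma 3.1,
$$\mathrm{gap}_{T_j}\ge\frac{MK}{64000\,T_j}.$$
Finally, comparing components orthogonal to $\bar u$ and using $T_1\ge NM/10$,
$$\|\hat u_{T_1}-\bar u\|\ge\frac{M\|X^{(1)}\|}{8U_{T_1}}\ge\frac1{80\sqrt N}=\Omega\big(\sqrt{n/T_1}\big).\qquad∎$$

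**Proof of Theorem 3.2.** Let $c_1$ be the constant $c$ of Theorem 3.1. That theorem covers $a\le c_1n$, so assume $a>c_1n$. It suffices to give one example for each of the two terms.

*The term $a$.* Take $z_1=e_1$, $z_2=e_2/\sqrt3$ and $u_0=0$. Then $\gamma=\frac12$ and $\gamma\bar u=\frac14z_1+\frac34z_2$. Just after the threshold is raised to $\beta$, both margins lie in $[\beta-a,\beta-a+1]$. In each of the next $\lfloor a\rfloor-1$ iterations they rise by $1$ and $\frac13$ respectively. They then differ by at least $a/2$, so $G(u_t)\ge a/8$. Since $\|u_t\|\le2t$, (1) gives $\limsup t\cdot\mathrm{gap}_t\ge a/16$.

*The second term.* We add one point that absorbs most of each threshold increment. Put
$$M=\lfloor\min\{n/5,\ a/10\}\rfloor=\Theta(n),\qquad\theta=\frac{\tau M}{64},\qquad\delta=\frac{\theta}{100a}.$$
Let $K$ be the largest even integer not exceeding $\min\{\tau M,d-9\}$, and let $N=B^6$. Represent the full system by *ordinary* points $(\frac12,\frac12,-g_i/8,\epsilon)$, with $\epsilon$ as before. Add the point $z_0=(\frac12,-\delta,0,0)$. There are at most $5M\le n$ points, all in the unit ball.

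Let $m_0$ be the margin of $z_0$, and let $V$ be the least ordinary margin minus $m_0$. Choose $u_0$ in the first two coordinates so that $m_0=0$ and $V=a$. As before, the points of a heavy piece are updated together, so we may ignore the last coordinate.

- An ordinary update raises every ordinary margin by between $\frac7{16}$ and $\frac9{16}$, and raises $m_0$ by $\frac14-\frac\delta2$. So it raises $V$ by at least $\frac3{16}$.
- An update of $z_0$ raises the ordinary margins by $\frac14-\frac\delta2$ and $m_0$ by $\frac14+\delta^2$. So it lowers $V$ by $\frac\delta2+\delta^2\le\delta$.

We claim that just after each raise of the threshold to $\beta$,
$$m_0\in[\beta-a,\ \beta-a+1],\qquad V\ge a-\theta.\tag{12}$$
This holds after iteration $0$. Suppose that it holds after some raise. Then all ordinary margins are at least $\beta-\theta$. The ordinary updates occupy an initial block of the following iterations, and number at most $3\theta+5M\le6M$. During this block $m_0$ rises by at most $4M<a-1$. So $z_0$ is updated alone until the next raise, which restores the first part of (12).

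Between the two raises $z_0$ is updated at most $5a$ times, which lowers $V$ by at most $\theta/20$. This is harmless if $V$ started at or above $a-\theta/2$. Otherwise the least ordinary margin started below $\beta+1-\theta/2$. An iteration with $k\ge1$ ordinary updates raises it by at most $k$. So there are at least $\theta/2-1\ge\theta/3$ ordinary updates, and they raise $V$ by at least $\theta/16$. This proves (12), and also shows that $V\ge0$ at all times.

By (12), an ordinary point is updated only when its margin is within $\theta$ of the least ordinary margin. Such updates never cease, since otherwise $V\to-\infty$. They therefore form a run from $0$ with tolerance $64\theta/M=\tau$, and Lemma 3.3 applies.

As the run is bounded, $\bar z=(\frac12,\frac12,0,0)$ is a convex combination of ordinary points. Also $e_1/2=\nu\bar z+(1-\nu)z_0$ with $\nu=\delta/(\frac12+\delta)\ge\delta$. So the data set, restricted to its span, is admissible with $\bar u=e_1$. This span contains $u_0$. At the time $t$ when $X^{(j)}$ is reached,
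$$G(u_t)=\nu\big(\langle u_t,\bar z\rangle-m_0\big)=\nu\Big(V+\frac{M\,F(X^{(j)})}{64}\Big)\ge\frac{\delta MK}{3200}.$$
Moreover $\|u_t\|\le\|u_0\|+t+2jNM\le\|u_0\|+21t$. By (1),
$$\limsup_{t\to\infty}\ t\cdot\mathrm{gap}_t=\Omega(\delta MK)=\Omega\big(n^2\min\{n,d\}/a\big).\qquad∎$$
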